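# Tight sample complexity of Latent $k$-polytopes, with applications to Ad-Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharyya and Kannan showed that the vertices of a Latent $k$-polytope in $\mathbb R^d$ can be learnt to relative $L_1$ error $\varepsilon$ from $O(d/(\beta\gamma\varepsilon^4)+\ln k/\gamma)$ samples. Here $1/\beta$ is the noise level and $\gamma$ is the prior mass within $O(\varepsilon^2)$ of each vertex. Under the same hypotheses, we show that the sample complexity is $\Theta(d/(\beta\gamma\varepsilon^2)+\ln k/\gamma)$. This follows from a finer theorem, in which the dimension is no longer multiplied by $1/\gamma$. If $\gamma_0,\gamma_1,\gamma_2$ are the prior masses within $1/4$, $O(\varepsilon)$ and $O(\varepsilon^2)$ of each vertex, the sample complexity is
$$\Theta\left(\frac{d}{\beta\gamma_0\varepsilon^2}+\frac{\min(k,d)}{\beta\gamma_1\varepsilon^2}+\frac{\ln k}{\gamma_2}\right),$$
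with no hidden logarithms. We also prove that the accompanying condition on $\beta$ is necessary. For LDA with $m$ words per document, the leading term drops from $dk/(m\varepsilon^8)$ to $dk/(m\varepsilon^2)$.

## 1. Introduction

Bhattacharyya & Kannan (2020b), henceforth BK, proved the first sample complexity bound for the **Latent $k$-polytope (LKP)** problem. In this problem one sees random perturbations of hidden points of a polytope $K\subset\mathbb R^d$ with $k$ vertices and $L_1$ diameter $\nu$. The task is to find every vertex to within $\varepsilon\nu$. Topic models, mixed membership block models and other Ad-mixtures are special cases.

Their main result (BK, Theorem 4.1) has three hypotheses. Each vertex is $2\varepsilon\nu$ away from the hull of the others. A hidden point puts weight above $1-\varepsilon^2/12$ on any given vertex with probability at least $2\gamma$. The perturbations are sub-Gaussian with parameter $\beta\ge c\ln(1/\gamma)/\varepsilon^4$. The conclusion is that
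$$n=O\left(\frac{d}{\beta\gamma\varepsilon^4}+\frac{\ln k}{\gamma}\right)\tag{1}$$
samples suffice. Their lower bound is for constant $\varepsilon$ and $\gamma=1/k$, and loses a factor $\ln d$.

This leaves two questions. Is $\varepsilon^{-4}$ needed, when estimating a mean costs only $\varepsilon^{-2}$? And must $d$ be multiplied by $1/\gamma$? The second question matters because, for continuous priors, $\gamma$ itself vanishes with $\varepsilon$. We answer both in the negative.

**Contributions.**

**Optimal upper bound for LKP:** Theorem 4.1 proves the three-term bound of the abstract. It allows the accuracy $\varepsilon$ to be smaller than the separation $\delta$, and it needs a weaker tail assumption. Under the hypotheses of BK, it replaces $\varepsilon^{-4}$ in (1) by $\varepsilon^{-2}$ (Corollary 4.2).

**Exposing directions from a coarse candidate set:** An $O(\delta)$-approximation to $K$ need not locate the vertices. We show that it still yields, for each vertex, a linear function separating that vertex from all the others (Theorem 4.5).

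**Matching lower bounds:** Each of the three terms is necessary. If the condition on $\beta$ fails by a constant factor, no number of samples suffices (Theorem 6.1).

**LDA and MMSB:** We obtain improved bounds for both models (Theorems 5.1 and 7.1).

The results are statistical. Like the learner of BK, ours is deterministic and takes exponential time.

## 2. Related work

To our knowledge, (1) is the best previous bound for general LKP in $L_1$. Efficient algorithms were given by Bhattacharyya & Kannan (2020a), Bakshi et al. (2021) and Bhattacharyya, Kannan & Kumar (2023). They use the Euclidean norm and need the noise to be inverse polynomially small in $k$. Jin et al. (2024) treat simplices with isotropic Gaussian noise and exactly pure points. Saberi et al. (2025) treat the uniform prior on a simplex with Gaussian noise.

For topic models, minimax rates are known under anchor word assumptions (Bing et al., 2020; Ke & Wang, 2024), and for Dirichlet priors with $k$ and $d$ fixed (Nguyen & Ho, 2026). We assume no anchor words, no affine independence, and no parametric form for the prior or the noise.

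Several of our ingredients are borrowed. Subset averages and the union bound over them are from BK. Theorem 4.5 reverses the roles of the true and candidate vertices in the pigeonhole argument behind their Vertex Set Certificate Theorem. Bansal et al. (2014) combine dominant and nearly pure documents in a topic model. Projecting before searching for vertices is standard (see Jin et al., 2024).

Producing a short list and then choosing from it with a few good samples is the semi-verified scheme of Charikar et al. (2017). We build our list by running the Winnow update of Littlestone (1988) on Scheffé comparisons. We choose from it by the minimum distance rule (Devroye & Lugosi, 2001). Two of the lower bounds use Assouad's method (Yu, 1997).

## 3. Preliminaries

### 3.1. Latent $k$-polytope (LKP) problem

Throughout, $\|\cdot\|$ is the $L_1$ norm, $\mathrm{dist}$ is $L_1$ distance, and $CH$ denotes convex hull.

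**Definition 3.1 (LKP).** Let $k\ge2$, and let $K$ be the convex hull of the columns $M_1,\dots,M_k$ of a $d\times k$ matrix $M$. The pairs $(W_j,A_j)$, $j\in[n]$, are iid. The weight vector $W_j$ is drawn from a prior on the probability simplex in $\mathbb R^k$, and
$$P_j=MW_j,\qquad A_j=P_j+\xi_j,\qquad \mathbb E[\xi_j\mid W_j]=0.$$
Only the $A_j$ are observed.

We write $\nu$ for the $L_1$ diameter of $K$. In Theorem 4.1, $\nu$ may be any upper bound on the diameter for which the assumptions hold.

### 3.2. Sample Complexity

A *learner* is a finite time deterministic algorithm that maps the observations to $k$ points. It *succeeds* if these points are within Hausdorff distance $\varepsilon\nu$ of $\{M_1,\dots,M_k\}$. The *sample complexity* of a class of models is the least $n_0$ such that a single learner succeeds with probability at least $0.99$, for all $n\ge n_0$ and all models in the class.

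## 4. Sample complexity of LKP using Subset Averages at three scales

**Notation.** For a set $R$ of indices, $A_R,P_R,W_R,\xi_R$ denote averages over $R$. The sign vector $\mathrm{sgn}(x)$ uses $\mathrm{sgn}(0)=0$. For finite $F\subset[-1,1]^d$, put
$$|x|_F=\max_{v\in F}|v\cdot x|,\qquad |x|_\emptyset=0.$$
This is a seminorm, and $|x|_F\le\|x\|$.

### 4.1. An intuitive description of the learner

BK control the noise to accuracy $\varepsilon^2$ in all $2^d$ sign directions, on subsets as small as the set of purest points. We cut down the number of relevant directions before turning to rarer points.

1. Points with weight $3/4$ on a vertex already determine a subspace of dimension at most $k$ that passes near $K$. After this, only $5^{\min(k,d)}$ directions matter.
2. Points within $O(\varepsilon)$ of the vertices give a large candidate set. This set determines one exposing direction for each vertex.
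3. Multiplicative weights thin the candidates to a list of size $\mathrm{poly}(1/\gamma_1)$.
4. The purest points are needed only to choose from this list, at a cost independent of $d$.

### 4.2. Assumptions on LKP

Fix $0<\varepsilon\le\delta$.

**Definition 4.1 (Separation).** For every $\ell$,
$$\mathrm{dist}\big(M_\ell,\,CH(M_i:i\ne\ell)\big)\ge2\delta\nu.\tag{2}$$
In particular, $\delta\le1/2$.

**Definition 4.2 (Corner masses).** Let $\rho_0=1/4$, $\rho_1=\varepsilon/24$ and $\rho_2=\varepsilon\delta/12$. The prior has corner masses $\gamma_0\ge\gamma_1\ge\gamma_2>0$ if
$$\Pr(W_{\ell,j}\ge1-\rho_i)\ge2\gamma_i\qquad\text{for all }\ell\in[k],\ i\in\{0,1,2\}.\tag{3}$$
For $i=0$ these $k$ events are disjoint, so $\gamma_0\le1/(2k)\le 1/4$.

**Definition 4.3 (Perturbations).** For all $v\in\{-1,1\}^d$ and $|t|\le2\beta$,
$$\mathbb E\exp(t\,v\cdot\xi_j/\nu)\le\exp\big(t^2/(4\beta)\big).\tag{4}$$

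By convexity, (4) extends to $v\in[-1,1]^d$. For such $v$, Chernoff's method with $t=2\beta\lambda$ gives
$$\Pr(v\cdot\xi_R\ge\lambda\nu)\le e^{-\beta\lambda^2|R|}\qquad(0\le\lambda\le1).\tag{5}$$

**Theorem 4.1 (LKP Upper Bound).** There is an absolute constant $C$ with the following property. Suppose (2), (3) and (4) hold, $0<\zeta\le1/2$, and
$$\beta\ge\frac{C\ln(1/\gamma_2)}{\varepsilon^2\delta^2},\tag{6}$$
$$n\ge C\left(\frac{d}{\beta\gamma_0\varepsilon^2}+\frac{\min(k,d)}{\beta\gamma_1\varepsilon^2}+\frac{\ln(k/\zeta)}{\gamma_2}\right).\tag{7}$$
Then a learner given only the data and $k,\gamma_0,\gamma_1,\gamma_2$ returns $\widehat M_1,\dots,\widehat M_k$ such that, with probability at least $1-\zeta$ and after renumbering, $\|\widehat M_\ell-M_\ell\|\le\varepsilon\nu$ for all $\ell$.

**Corollary 4.2.** Assume hypotheses (i)–(iii) of BK's Theorem 4.1, and $\beta\ge C'\ln(1/\gamma)/\varepsilon^4$ for a large absolute constant $C'$. Then
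$$O\left(\frac{d}{\beta\gamma\varepsilon^2}+\frac{\ln k}{\gamma}\right)$$
samples suffice.

**Proof:** Their separation and proximity hypotheses give (2) and (3) with $\delta=\varepsilon$ and $\gamma_0=\gamma_1=\gamma_2=\gamma$.

Their aggregate sub-Gaussian hypothesis concerns sets $R$ of size $m=\gamma n$. It implies that the centred variable $X=\sum_{j\in R}v\cdot\xi_j/\nu$ satisfies $\Pr(|X|\ge u)\le12e^{-\beta u^2/m}$ for all $u\ge0$. By the equivalence of sub-Gaussian tail and moment generating function bounds (Vershynin, 2010, Lemma 5.5), $\mathbb Ee^{tX}\le e^{C_0mt^2/\beta}$ for all $t$, with $C_0$ absolute. The summands are iid, so taking $m$-th roots gives (4) with $\beta/(4C_0)$ in place of $\beta$. ∎

### 4.3. The learner

Split the data into four batches of size $N=\lfloor n/4\rfloor$, and put $m_i=\lceil\gamma_iN\rceil$. Break ties by a fixed rule.

**Step 1 (Subspace; batch 1).** Let $R,R_1,\dots,R_k$ range over subsets of size $m_0$. Among the spaces $\mathrm{span}(A_{R_1},\dots,A_{R_k})$, choose $V$ to minimize $\max_R\mathrm{dist}(A_R,V)$.

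Start with $F=\emptyset$. While some $x\in V$ has $\|x\|=1$ and $|x|_F<1/2$, add $\mathrm{sgn}(x)$ to $F$.

**Step 2 (Candidates and directions; batch 2).** For each subset $R$ of size $m_1$, let $u_R\in V$ minimize $|u_R-A_R|_F$. Let $U$ be the set of these points. For $w\in U^k$, put
$$\mathrm{sep}(w)=\min_\ell\mathrm{dist}\big(w_\ell,CH(w_i:i\ne\ell)\big),\qquad \mathrm{cov}(w)=\max_{u\in U}\mathrm{dist}(u,CH(w)).$$
Choose $w$ to maximize $\mathrm{sep}(w)-2\,\mathrm{cov}(w)$. For each $\ell$, choose $v_\ell\in[-1,1]^d$ to maximize $\min_{i\ne\ell}v_\ell\cdot(w_\ell-w_i)$.

**Step 3 (Short list; batch 3).** Put $\Lambda=(8/\gamma_1)^{16}$ and $\theta=\gamma_1/\Lambda$. Give every point of $U$ weight $1$. In round $j=1,\dots,N$, let $\pi_j$ be the current weights normalized to sum to $1$, and read the next observation $A_j$. Say that $y$ *challenges* $x$ if
$$\mathrm{sgn}(x-y)\cdot\left(A_j-\frac{x+y}{2}\right)\le0.$$
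*Promote* every $x$ whose challengers have total $\pi_j$-mass at most $\theta$, by multiplying its weight by $\Lambda$.

Let $\bar\pi=\frac1N\sum_j\pi_j$. For $x\in U$, let $B_x\subseteq U$ be the smallest closed ball about $x$ with $\bar\pi(B_x)\ge\theta/4$. Scan these balls by nondecreasing radius, keeping each one that is disjoint from those already kept. Let $L$ be the set of kept centres.

**Step 4 (Selection; batch 4).** Put
$$F'=\{v_1,\dots,v_k\}\cup\{\mathrm{sgn}(z-z'):z,z'\in L\}.$$
Let $T_\ell$ consist of the $m_2$ indices with the largest $v_\ell\cdot A_j$. Output the point $\widehat M_\ell\in L$ minimizing $|\widehat M_\ell-A_{T_\ell}|_{F'}$.

Only finite enumerations and linear programs are involved. In particular, the loop condition in Step 1 is tested by minimizing $|x|_F$ over $\{x\in V:v\cdot x=1\}$ for each $v\in\{-1,1\}^d$.

That loop terminates. If it picks $x$ before $x'$, then $\|x-x'\|\ge\mathrm{sgn}(x)\cdot(x-x')>1/2$. So the balls of radius $1/4$ in $V$ about the picked points are disjoint, and they lie in a ball of radius $5/4$. Comparing volumes bounds the number of iterations. On termination,
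$$|F|\le5^{\min(k,d)},\qquad \|x\|\le2|x|_F\quad\text{for all }x\in V.\tag{8}$$

### 4.4. Proof of the upper bound

Measure lengths in units of $\nu$, so that $\nu=1$. Put
$$\eta=\varepsilon/200,\qquad \eta_0=\eta/44,\qquad r=\rho_1+\eta.$$
By (7), $\gamma_iN\ge1$, so $m_i\le2\gamma_iN$. A batch has at most $(e/\gamma_i)^{m_i}$ subsets of size $m_i$.

Define the *corner* $K_\ell(\rho)=(1-\rho)M_\ell+\rho K$. It is convex and has diameter at most $\rho$. It contains $M_\ell$, and it contains $P_j$ whenever $W_{\ell,j}\ge1-\rho$.

**Lemma 4.3.** Fix a batch and $i\in\{0,1,2\}$.

(i) Except with probability $ke^{-\gamma_iN/4}$, for every $\ell$ there is a set $S_\ell$ of $m_i$ indices, all with $W_{\ell,j}\ge1-\rho_i$.

(ii) Let $G\subset[-1,1]^d$ be a fixed finite set, and let $0<\lambda\le1$ satisfy $\beta\lambda^2\ge2\ln(e/\gamma_i)$. Except with probability $2|G|e^{-\beta\lambda^2\gamma_iN/2}$, every $R$ of size $m_i$ has $|\xi_R|_G\le\lambda$.

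**Proof:** For (i), apply the Chernoff bound to a binomial count of mean at least $2\gamma_iN$. For (ii), (5) and a union bound give failure probability at most
$$2|G|(e/\gamma_i)^{m_i}e^{-\beta\lambda^2m_i}\le2|G|e^{-\beta\lambda^2m_i/2}.\qquad∎$$

We use both parts of the lemma three times, each time conditioning on the earlier batches.

| Event | Batch | $i$ | $G$ | $\lambda$ |
|---|---|---|---|---|
| $\mathcal E_0$ | 1 | 0 | $\{-1,1\}^d$ | $\eta_0$ |
| $\mathcal E_1$ | 2 | 1 | $F$ | $\eta_0$ |
| $\mathcal E_2$ | 4 | 2 | $F'$ | $\delta\eta$ |

**Lemma 4.4 (Candidate set).** On $\mathcal E_0\cap\mathcal E_1$, every point of $U$ is within $\eta$ of $K$. Moreover, for every $\ell$, some $u_\ell\in U$ is within $\eta$ of $K_\ell(\rho_1)$, and hence within $r$ of every point of that corner.

**Proof:** Take the sets $S_\ell$ of batch 1, and let $Y$ be the $k\times k$ matrix with columns $W_{S_\ell}$. Every column of $I-Y$ has norm at most $1/2$. So $Y$ is invertible, and $Y^{-1}$ has $L_1$ operator norm at most $2$. Therefore every $x\in K$ can be written as
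$$x=\sum_\ell a_\ell P_{S_\ell},\qquad\sum_\ell|a_\ell|\le2.\tag{9}$$

Applying (9) to $P_R$ shows that every $A_R$ of batch 1 is within $3\eta_0$ of $\mathrm{span}(A_{S_1},\dots,A_{S_k})$. By the choice of $V$, every such $A_R$ is also within $3\eta_0$ of $V$. Thus $\mathrm{dist}(P_{S_\ell},V)\le4\eta_0$. Distance to $V$ is a seminorm, so (9) gives $\mathrm{dist}(x,V)\le8\eta_0$ for all $x\in K$.

Now let $R$ be a subset of batch 2 of size $m_1$. Take $p\in V$ with $\|p-P_R\|\le8\eta_0$. Then $|p-A_R|_F\le9\eta_0$, so $|u_R-p|_F\le18\eta_0$ by the choice of $u_R$. By (8),
$$\|u_R-P_R\|\le36\eta_0+8\eta_0=\eta.$$
This proves the first claim. For the second, take $R$ to be the set $S_\ell$ of batch 2. ∎

**Theorem 4.5 (Exposing Directions Theorem).** Assume (2). Suppose every point of $U$ is within $\eta$ of $K$, every vertex is within $r$ of $U$, and $6r+4\eta\le\delta$. Then the vertices can be renumbered so that the vectors of Step 2 satisfy
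$$v_\ell\cdot(M_\ell-M_i)\ge\delta\qquad\text{for all }i\ne\ell.\tag{10}$$

**Proof:** Form a tuple by choosing a point of $U$ within $r$ of each vertex. It has $\mathrm{sep}\ge2\delta-2r$ and $\mathrm{cov}\le r+\eta$. For the maximizing tuple $w$, write $s=\mathrm{sep}(w)$ and $\psi=\mathrm{cov}(w)+r+\eta$. Comparing the two tuples gives
$$s-2\psi\ge2\delta-6r-4\eta\ge\delta.\tag{11}$$
By linear programming duality, $v_\ell\cdot(w_\ell-w_i)\ge s$ for $i\ne\ell$.

Each $M_i$ is within $r+\mathrm{cov}(w)$ of some convex combination $\sum_\ell\lambda_{\ell i}w_\ell$. Hence
$$v_\ell\cdot M_i\le v_\ell\cdot w_\ell-s(1-\lambda_{\ell i})+r+\mathrm{cov}(w).$$
Let $i(\ell)$ maximize $v_\ell\cdot M_i$. Since $w_\ell$ is within $\eta$ of $K$, we have $v_\ell\cdot M_{i(\ell)}\ge v_\ell\cdot w_\ell-\eta$. Subtracting,
$$v_\ell\cdot(M_{i(\ell)}-M_i)\ge s(1-\lambda_{\ell i})-\psi\qquad\text{for all }i.\tag{12}$$

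Taking $i=i(\ell)$ gives $\lambda_{\ell,i(\ell)}\ge1-\psi/s$, which exceeds $1/2$ by (11). A convex combination has at most one coefficient above $1/2$. So $\ell\mapsto i(\ell)$ is injective, and hence a permutation.

Finally, if $i=i(\ell')$ with $\ell'\ne\ell$, then $\lambda_{\ell i}\le1-\lambda_{\ell'i}\le\psi/s$. The right side of (12) is then at least $s-2\psi\ge\delta$. ∎

**Lemma 4.6 (Short list).** Always $|L|\le4/\theta$. Condition on the first two batches, and suppose $\mathcal E_0\cap\mathcal E_1$ holds. Except with probability $ke^{-\gamma_1N/8}$, for every $\ell$ some $z_\ell\in L$ has
$$\|z_\ell-M_\ell\|\le5\varepsilon/24+9\eta.$$

**Proof:** The size bound holds because the kept balls are disjoint. We prove the rest in three parts.

*No point is promoted often.* For any $x,y\in U$, equal or not, at least one challenges the other. So the set $Q$ of points promoted in round $j$ satisfies
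$$\pi_j(Q)^2\le2\sum_{x\in Q}\pi_j(x)\,\pi_j(\text{challengers of }x)\le2\theta\,\pi_j(Q).$$
Thus $\pi_j(Q)\le2\theta$, and each round multiplies the total weight by at most $1+2\theta\Lambda=1+2\gamma_1$. Since $|U|\le(e/\gamma_1)^{2\gamma_1N}$, the final total weight is at most
$$(e^2/\gamma_1)^{2\gamma_1N}\le\Lambda^{\gamma_1N/8}.$$
So no point is promoted more than $\gamma_1N/8$ times.

*The neighbourhood of $u_\ell$ is usually heavy.* Fix $\ell$, write $u=u_\ell$, and let
$$B=\{y\in U:\|y-u\|\le2r+2\eta\}.$$
Call round $j$ *light* if $\pi_j(B)\le\theta/2$. This is determined before $A_j$ is read.

Condition on the past at a light round, and let $D=\{y:\mathrm{sgn}(u-y)\cdot\xi_j\le-\eta\}$. By (5), Markov's inequality and (6) with $C$ large,
$$\Pr\big(\pi_j(D)>\theta/2\big)\le(2/\theta)e^{-\beta\eta^2}\le\gamma_1.$$
By (3), with probability at least $2\gamma_1-\gamma_1$ we therefore have both $P_j\in K_\ell(\rho_1)$ and $\pi_j(D)\le\theta/2$. In that case $\|P_j-u\|\le r$, and every $y\notin B\cup D$ satisfies
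$$\mathrm{sgn}(u-y)\cdot\left(A_j-\frac{u+y}2\right)\ge\frac{\|u-y\|}2-r+\mathrm{sgn}(u-y)\cdot\xi_j>0.$$
All challengers of $u$ then lie in $B\cup D$, so $u$ is promoted. Thus a light round promotes $u$ with conditional probability at least $\gamma_1$.

Let $J_t$ count the light rounds up to time $t$, and let $X_t$ count the promotions of $u$ in those rounds. Since $1-\gamma_1(1-1/e)\le e^{-\gamma_1/2}$, the process $\exp(\gamma_1J_t/2-X_t)$ is a supermartingale starting at $1$. We showed that $X_N\le\gamma_1N/8$ always, so Markov's inequality gives
$$\Pr(J_N\ge N/2)\le e^{-\gamma_1N/8}.$$
Outside this event, $\bar\pi(B)\ge\theta/4$.

*A heavy neighbourhood is represented in $L$.* If $\bar\pi(B)\ge\theta/4$, then $B_u$ has radius at most $2r+2\eta$. Either $B_u$ is kept, or it meets a kept ball of no larger radius. So some $z_\ell\in L$ is within $4r+4\eta$ of $u$. It is then within $5r+4\eta=5\varepsilon/24+9\eta$ of $M_\ell$. A union bound over $\ell$ finishes the proof. ∎

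**Proof (of Theorem 4.1):**

*From the assumptions to the events.* By (6), all three rows of the table satisfy the hypothesis of Lemma 4.3(ii). By (6) and (7), their exponents $\beta\lambda^2\gamma_iN/2$ are respectively at least
$$C_1\big(d+\ln(k/\zeta)\big),\qquad C_1\big(\min(k,d)+\ln(k/\zeta)\big),\qquad C_1\big(\ln(1/\gamma_2)+\ln(k/\zeta)\big),$$
where $C_1\to\infty$ as $C\to\infty$. The corresponding values of $\ln|G|$ are $O(d)$, $O(\min(k,d))$ and $O(\ln(1/\gamma_2))$. The last of these uses $|F'|\le k+16/\theta^2$ and $k\le1/\gamma_2$.

The remaining failure probabilities, from Lemmas 4.3(i) and 4.6, total at most $4ke^{-\gamma_2N/8}$. So for large $C$, the events $\mathcal E_0,\mathcal E_1,\mathcal E_2$ and the conclusion of Lemma 4.6 hold together with probability at least $1-\zeta$. Assume that they do. Since $6r+4\eta=0.3\,\varepsilon\le\delta$, we may also assume (10).

*From the events to the vertices.* Fix $\ell$, put $T=T_\ell$, and take the set $S_\ell$ of batch 4. By the choice of $T$, we have $v_\ell\cdot A_T\ge v_\ell\cdot A_{S_\ell}$. So $\mathcal E_2$ gives
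$$v_\ell\cdot P_T\ge v_\ell\cdot P_{S_\ell}-2\delta\eta\ge v_\ell\cdot M_\ell-\rho_2-2\delta\eta.$$
Let $\omega$ be the $\ell$-th coordinate of $W_T$. By (10), $v_\ell\cdot P_T\le v_\ell\cdot M_\ell-\delta(1-\omega)$. Hence
$$\|P_T-M_\ell\|\le1-\omega\le\varepsilon/12+2\eta.$$
It follows that
$$|z_\ell-A_T|_{F'}\le\|z_\ell-M_\ell\|+\|M_\ell-P_T\|+\delta\eta\le7\varepsilon/24+12\eta.$$
On differences of points of $L$, the seminorm $|\cdot|_{F'}$ equals $\|\cdot\|$. So the choice of $\widehat M_\ell$ gives $\|\widehat M_\ell-z_\ell\|\le2|z_\ell-A_T|_{F'}$. Altogether,
$$\|\widehat M_\ell-M_\ell\|\le19\varepsilon/24+33\eta<\varepsilon.\qquad∎$$

## 5. Ad-Mixtures: Upper bound

In LDA (Blei et al., 2003), each $M_\ell$ is a distribution on $d$ words. The observation $A_j$ is the frequency vector of $m$ independent words drawn from $P_j$.

**Theorem 5.1 (LDA Upper Bound).** Let the prior be $\mathrm{Dir}(k,a/k)$ for a fixed $a>0$, and let $\varepsilon\le\delta$. Suppose there are sets $I_1,\dots,I_k\subseteq[d]$ with
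$$\sum_{i\in I_\ell}M_{i,\ell}\ge\sum_{i\in I_\ell}M_{i,\ell'}+2\delta\qquad(\ell\ne\ell').\tag{13}$$
There is a constant $C_a$, depending only on $a$, such that if
$$m\ge \frac{C_a\ln(k/(\varepsilon\delta))}{\varepsilon^2\delta^2},\qquad n\ge C_a\left(\frac{dk}{m\varepsilon^2}+\frac{k\min(k,d)}{m\varepsilon^{2+a}}+\frac{k\ln k}{(\varepsilon\delta)^a}\right),\tag{14}$$
then all topics can be learnt to $L_1$ error $\varepsilon$ with probability at least $0.99$.

**Proof:** We apply Theorem 4.1 with $\nu=2$ and accuracy $\varepsilon/2$. The vector equal to $1$ on $I_\ell$ and $-1$ elsewhere certifies (2). Hoeffding's lemma gives $\mathbb Ee^{tv\cdot\xi_j/2}\le e^{t^2/(8m)}$, so (4) holds with $\beta=2m$.

The weight $W_{\ell,j}$ has the $\mathrm{Beta}(a/k,a')$ distribution, where $a'=a-a/k\in[a/2,a]$. Its density is
$$\frac ak\cdot\frac{\Gamma(a)}{\Gamma(1+a/k)\Gamma(a')}\,x^{a/k-1}(1-x)^{a'-1}.$$
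On $[3/4,1)$ this is $\Omega_a\big((1-x)^{a-1}/k\big)$. So (3) holds with $\gamma_i=c_a\rho_i^a/k$ for some $c_a>0$. ∎

**Remark 5.1.** The setting of BK's Theorem 5.1 is $a=1$ and $\delta=\varepsilon$. There, (14) asks for the same document length as they do. The number of documents improves from
$$O\left(\frac{dk}{m\varepsilon^8}+\frac{k\ln k}{\varepsilon^4}\right)\qquad\text{to}\qquad O\left(\frac{dk}{m\varepsilon^2}+\frac{k\min(k,d)}{m\varepsilon^3}+\frac{k\ln k}{\varepsilon^2}\right).$$
Part of this gain comes from the sharper estimate of the corner mass, with which (1) would give $dk/(m\varepsilon^{4+2a})$. Our leading term has exponent $2$ for every $a$. It is the rate one would get if every word were labelled with its topic.

## 6. Lower bounds

**Theorem 6.1 (LKP Lower Bound).** Let $k\ge10$, $d\ge40\ln k$, $\varepsilon\le\delta\le10^{-5}$ and $\gamma_2\le\gamma_1\le\gamma_0\le1/(4k)$. Consider all models satisfying (2), (3) and (4), with $\nu$ equal to the diameter.

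(i) For every $\beta>0$, the sample complexity is
$$\Omega\left(\frac{d}{\beta\gamma_0\varepsilon^2}+\frac{\min(k,d)}{\beta\gamma_1\varepsilon^2}+\frac{\ln k}{\gamma_2}\right).$$

(ii) If $\beta\le2^{-18}\ln(1/\gamma_2)/(\varepsilon\delta)^2$, the sample complexity is infinite.

**Proof:** All the constructions share one frame. Split the coordinates into a single coordinate, a *code block* of size $d_1=\lfloor d/2\rfloor$, and a *free block* of size $d_2=d-d_1-1\ge d/3$.

Choose codewords $c_1,\dots,c_k\in\{\pm1/d_1\}^{d_1}$ with $\mathrm{sgn}(c_i)\cdot c_j\le1/2$ for $i\ne j$. These exist, because a random pair violates the condition with probability at most $e^{-d_1/8}\le k^{-2}$.

Two of the vertices are the *poles* $(\pm2;0;0)$. Every other vertex has the form $(0;c_i;f)$ with $\|f\|\le1$, which we abbreviate to $(c_i;f)$. Hence $\nu=4$, and the poles satisfy (2). Vertices that we do not specify are $(c_i;0)$, each with its own codeword.

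To check (2) for a vertex $(c_i;f)$, it suffices to find $\phi\in[-1,1]^{d_2}$ such that:

- $\phi\cdot f\ge\phi\cdot f'$ for the free block $f'$ of every vertex;
- the gap is at least $16\delta$ for the other vertices with codeword $c_i$.

Then $(0;\mathrm{sgn}(c_i);\phi)$ separates this vertex from the others by $16\delta>2\delta\nu$. For a vertex with its own codeword, $\phi=0$ works.

In each construction we specify prior mass totalling at most $1/2$, which serves certain special vertices. The rest is spread evenly over the other vertices. Each of them receives at least $1/(2k)\ge2\gamma_0$, and so satisfies (3). Put $b=16\varepsilon$.

**The first two terms.** For $\tau\in\{\pm1\}^q$, let the special vertex be $M_1=(c_1;b\tau/q)$, using the first $q$ free coordinates. Add independent $N(0,8/(\beta q))$ noise to each of these coordinates, so that (4) holds. We use two families.

*(a)* Take $q=d_2$ and $\gamma=\gamma_0$. Give $M_1$ mass $2\gamma$.

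*(b)* Take $q=\min(\lfloor(k-3)/2\rfloor,d_2)\ge\min(k,d)/4$ and $\gamma=\gamma_1$. Include the $2q$ vertices $(c_2;\pm e_i)$, $i\le q$, which are separated by $\phi=\pm e_i$. Give $M_1$ mass $2\gamma$. Give mass $2\gamma_0$ to the convex combination
$$\frac{1}{1+b}M_1+\frac{b}{q(1+b)}\sum_{i\le q}(c_2;-\tau_ie_i)=\left(\frac{c_1+bc_2}{1+b};\,0\right).$$
Its weight on $M_1$ exceeds $3/4$, so (3) holds. Its position does not depend on $\tau$.

In either family, reveal to the learner which atom of the prior produced each observation. Only the atom $M_1$ carries information about $\tau$. If two values of $\tau$ differ in one coordinate, the KL divergence between the two samples is
$$n\cdot2\gamma\cdot\frac{(2b/q)^2}{16/(\beta q)}=\frac{128\,n\beta\gamma\varepsilon^2}{q}.$$
Suppose $n\le q/(1024\beta\gamma\varepsilon^2)$. By Pinsker's inequality, the total variation distance is then at most $1/4$. So for uniform $\tau$, any estimate of $\tau$ has at least $3q/8$ wrong coordinates in expectation.

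On the other hand, a successful output contains a point whose code block is within $\varepsilon\nu=4\varepsilon$ of $c_1$. Any such point is within $4\varepsilon$ of $M_1$, since the code blocks of the other vertices are at least $1/2$ from $c_1$. The signs of its free block therefore miss at most $4\varepsilon q/b=q/4$ coordinates of $\tau$. Success with probability $0.99$ would give at most $0.26q$ expected errors, a contradiction.

**A kite.** The remaining claims use a planar figure in the first two free coordinates. Put $H=16\delta$ and $h=2bH=512\varepsilon\delta$. Note that $b\le H$ and $2h\le\min(H,\rho_1)$.

For $\tau=\pm1$, the *kite* has vertices $(\pm1,0)$, $(0,-1)$ and the *apex* $(\tau b,H)$. All four share one codeword. They are separated by $\phi=(\pm1,0)$, $(0,-1)$ and $(0,1)$ respectively. Write $Q^s(t)=(sb,H-t)$ for $s=\pm1$. We need two facts.

- For $0\le t\le H$, the point $Q^\tau(t)$ is a convex combination with weight at least $1-t$ on the apex. Indeed, it equals $(1-t)(\tau b,H)+t(\tau b,H-1)$, and the last point is in the kite because $H\ge b$. We always use this representation.
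- For $h\le t\le H$, the point $Q^{-\tau}(t)$ is in the kite. Indeed, the upper boundary above $-\tau b$ has height $H(1-b)/(1+b)\ge H-h$.

The two possible apexes are $2b>2\varepsilon\nu$ apart, and each is at least $1/2$ from every other vertex. So no output succeeds for both values of $\tau$.

**The third term.** Take $g=\lfloor(k-2)/4\rfloor\ge2$ kites with distinct codewords and independent uniform signs $\tau_1,\dots,\tau_g$. There is no noise. In each kite, give mass $2\gamma_2$ to the apex and mass $2\gamma_0$ to each of $Q^+(h)$ and $Q^-(h)$. These masses total at most $3/8$, and (3) holds.

Let $X$ be the number of apexes that are never drawn. If $n\le\ln g/(4\gamma_2)$, then
$$\mathbb EX=g(1-2\gamma_2)^n\ge ge^{-4\gamma_2n}\ge1.$$
Since $1-4\gamma_2\le(1-2\gamma_2)^2$, we also have $\mathbb EX^2\le\mathbb EX+(\mathbb EX)^2$. Hence $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge1/2$.

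Flipping the sign of an undrawn apex leaves the data unchanged. So the learner fails with probability at least $1/4$. Taking the largest of the three bounds proves (i).

**The noise threshold.** Take one kite, and put $p=8\gamma_2\le1/5$. In model $\tau$, give masses
$$\tfrac p4\ \text{ to }Q^\tau(0),\qquad\tfrac{1-p}4\ \text{ to }Q^\tau(2h),\qquad\tfrac14\ \text{ to }Q^{-\tau}\big(2h(1-p)\big).$$
By the two facts, these points lie in the kite and (3) holds.

Both models use the same noise. A latent point $Q^s(2h(1-p))$ is reported as $Q^s(0)$ with probability $p$, and as $Q^s(2h)$ otherwise. All other latent points are reported exactly. This noise has conditional mean zero. In both models the data put mass $p/4$ on each of $Q^\pm(0)$ and mass $(1-p)/4$ on each of $Q^\pm(2h)$. So the two data distributions are identical.

It remains to check (4). The noise is either zero or $2h(Z-p)$ in a single coordinate, with $Z\sim\mathrm{Bernoulli}(p)$. The inequality of Kearns & Saul (1998) (see also Berend & Kontorovich, 2013) states that for $p<1/2$ and all real $u$,
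$$\mathbb Ee^{u(Z-p)}\le\exp\left(\frac{(1-2p)u^2}{4\ln((1-p)/p)}\right).$$
Since $\gamma_2\le1/40$, we have $(1-p)/p\ge1/(10\gamma_2)\ge\gamma_2^{-1/3}$. Taking $u=\pm ht/2$ bounds the left side of (4) by $\exp\big(3h^2t^2/(16\ln(1/\gamma_2))\big)$. So (4) holds whenever $\beta\le\ln(1/\gamma_2)/h^2$. This proves (ii). ∎

**Remark 6.1.** In these models, (4) holds for all $t$, even conditionally on the latent point. With $\delta=\varepsilon$ and equal $\gamma_i$, they therefore satisfy hypotheses (i)–(iii) of BK. So in the parameter range of Theorem 6.1, both Corollary 4.2 and its condition on $\beta$ are optimal up to constants.

The first term is necessary even when the prior and the noise law are known. The other constructions vary the prior. They apply to learners that know the prior only through its corner masses, as ours and that of BK do.

## 7. Mixed Membership Stochastic Blocks (MMSB)

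BK cast the MMSB model of Airoldi et al. (2008) as an LKP with $M\in[0,1]^{d\times k}$. Given $P_j$, the entries of $A_j$ are independent Bernoulli variables with means $P_{i,j}$. Let $\mu$ be the largest column sum of $M$.

**Theorem 7.1 (MMSB Upper Bound).** Let the prior be $\mathrm{Dir}(k,a/k)$ and let $\varepsilon\le\delta$. Suppose (13) holds with gap $2\delta\mu$, and (14) holds with $\mu$ in place of $m$, for a large enough $C_a$. Then all columns of $M$ can be learnt to $L_1$ error $\varepsilon\mu$ with probability at least $0.99$.

**Proof:** Apply Theorem 4.1 with $\nu=2\mu$, separation $\delta/2$ and accuracy $\varepsilon/2$. The indicator vector of $I_\ell$ certifies (2). The corner masses are as in Theorem 5.1.

For $Z\sim\mathrm{Bernoulli}(p)$ and $|s|\le1$,
$$\mathbb Ee^{s(Z-p)}\le e^{p(e^s-1-s)}\le e^{ps^2}.$$
Multiplying over the coordinates and using $\sum_iP_{i,j}\le\mu$ gives $\mathbb Ee^{tv\cdot\xi_j/\nu}\le e^{t^2/(4\mu)}$ for $|t|\le2\mu$. This is (4) with $\beta=\mu$. ∎

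## 8. Conclusion

Three corner masses of the prior determine the sample complexity of LKP up to absolute constants. The dimension $d$ is paid for by points with a dominant vertex, while the purest points enter only through a coupon collector term. Our learner enumerates subsets, and we leave open for which noise families the bound (7) can be reached in polynomial time.
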